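# Certified Algorithms for Non-Center-Based Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that sum-of-radii and sum-of-diameters clustering admit Bilu-Linial guarantees on every input, stable or not. For sum-of-radii in an arbitrary metric and any fixed $\varepsilon>0$, we give a randomized polynomial-time $(1+\varepsilon)$-certified algorithm: it changes each distance by a factor of at most $1+\varepsilon$ and returns an exactly optimal clustering of the result. It therefore recovers every feature of the optimum that is robust to such changes. For sum-of-diameters, we give an algorithm that is both $8/3$-certified and a 2-approximation.**

## I. Introduction

This paper studies **minimum sum-of-radii (MSR)** and **minimum sum-of-diameters (MSD)** clustering on inputs that carry no stability promise. Bilu and Linial [1] call an instance **$\gamma$-stable** if its optimum survives every perturbation of the input by factors between $1$ and $\gamma$. For clustering, one ambiguous point is enough to void this promise. A **$\gamma$-certified algorithm**, a notion due to Makarychev and Makarychev [2], needs no promise. On every input, it returns a solution that is exactly optimal for some such perturbation.

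Our main result (Theorem IV.4) is a $(1+\varepsilon)$-certified algorithm for MSR that runs in time $n^{O(\log(2/\varepsilon))}$ on every metric, with the number of clusters part of the input. To our knowledge, no NP-hard clustering objective was known to have such an algorithm in this generality. For MSD, we give an $8/3$-certified algorithm (Theorem V.2). It uses an exact polynomial-time algorithm for MSR with centers allowed on the edges of a network (Theorem V.1).

Stable instances have been studied extensively for center-based objectives [3]–[6]. Gao and Reyzin [7] began the study of MSR and MSD. They solved 2-stable instances of both, and proved MSD hard below stability 2. Ravichandran and Reyzin [8] then solved $(1+\varepsilon)$-stable MSR. In the worst case, MSR is NP-hard [9], and MSD is NP-hard to approximate below 2 [10]. Grandoni, Gupta, and Yadav [11] recently gave a PTAS for MSR. Feng et al. [12] made it deterministic, improved its running time to $n^{O(\log(1/\varepsilon))}$, and gave a 2-approximation for MSD. Certified algorithms are known with constant factors for $k$-median and $k$-means [2], and with factor $1+\varepsilon$ for planar independent set [13].

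Apart from its use of randomness, our MSR theorem implies both the PTAS and the theorem of [8]. It also gives a guarantee that neither provides. A PTAS may spend its error of $\varepsilon\cdot\mathrm{cost}(\mathrm{OPT})$ on misclustering the tight clusters, which can hold most of the points. A certified algorithm gets every robust cluster right, at any scale, however unstable the rest of the instance is. In particular, it solves weakly stable instances in the sense of [4], [14]. The exponent $O(\log(2/\varepsilon))$ is optimal under the randomized $k$-Orthogonal Vectors Hypothesis, since this already holds for approximation [12, Theorem 1.2].

Our dynamic program (Section III) adapts the partitioning ideas of [12] to arbitrary set families, and we prove the version we need in full. The main new work is in Section IV. As in the framework of [2], we improve a solution repeatedly. The error of each step must be proportional to the part of the solution that *changes*, so the unchanged balls must be handled exactly. We arrange that only $O(\log n)$ of them matter in any region, and we remember one bit for each.

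## II. Preliminaries

An instance consists of a set $P$ of $n\ge2$ points, a rational metric $d$, and an integer $1\le k\le n$. We scale $d$ so that the smallest distance between distinct points is 2. Let $B(x,R)=\{p\in P: d(x,p)\le R\}$. The diameter and radius of a cluster $C$ are

$$\rho(C):=\max_{x,y\in C}d(x,y),\qquad r(C):=\min_{c\in C}\max_{p\in C}d(c,p).$$

A *clustering* is a partition of $P$ into at most $k$ clusters. MSR minimizes the sum of their radii, and MSD the sum of their diameters. Splitting off a non-center point increases neither objective, so our outputs can be padded to exactly $k$ clusters. A *cover* is a family of at most $k$ sets with union $P$. For a weight function $w$ and a family $S$, we write $w(S)$ for the total weight.

**Definition II.1** ($\gamma$-Perturbation). *A $\gamma$-perturbation of $d$ is a symmetric function $d'$ with $d\le d'\le\gamma d$. As in [7], [8], it need not satisfy the triangle inequality.*

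**Definition II.2** (Certified Algorithm [2]). *An algorithm is $\gamma$-certified if, on every instance, it returns a $\gamma$-perturbation $d'$ and a clustering that is optimal under $d'$.*

The clustering $\mathcal C$ returned by such an algorithm has three properties.

1) It is a $\gamma$-approximation, because $\mathrm{cost}_d(\mathcal C)\le \mathrm{cost}_{d'}(\mathcal C)\le \mathrm{cost}_{d'}(\mathrm{OPT})\le\gamma\,\mathrm{cost}_d(\mathrm{OPT})$.
2) It equals $\mathrm{OPT}$ if the instance is $\gamma$-stable.
3) It has every property shared by all optima of all $\gamma$-perturbations. For example, if they all contain a given cluster, or all agree with $\mathrm{OPT}$ on 99% of the points, then so does $\mathcal C$.

Our algorithms are Monte Carlo. "With high probability" means that the failure probability can be made $2^{-t}$ at the cost of a factor $\mathrm{poly}(t)$ in time. Running times omit a fixed polynomial in the input length, and we make no attempt to optimize constants.

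## III. Covering by Sparse Families

An optimal solution never spends much more than $R$ inside a ball of radius $R$. In this section we turn that fact into a dynamic program.

A family $\mathcal O$ of nonempty subsets of $P$, possibly with repetitions, is **sparse** if

$$\sum_{O\in\mathcal O,\ O\subseteq B(x,R)}\rho(O)\le 8R\qquad\text{for all }x\in P,\ R\ge0 .$$

A set $O$ **crosses** $X$ if $O\cap X\ne\emptyset$ and $O\not\subseteq X$. A **hierarchy** on $X$ is a binary tree of nonempty sets with root $X$ and singleton leaves, in which each internal node is partitioned by its two children. It has **width** at most $M$ for $\mathcal O$ if, for each internal node $Y$, at most $M$ members $O$ with $\rho(O)\le\rho(Y)$ meet $Y$ without lying inside a child of $Y$.

**Theorem III.1** (Decomposition). *There are an absolute constant $M$ and a randomized polynomial-time algorithm that, given only $(P,d)$, outputs a family $\mathcal X$ of subsets of $P$ with the following property. For each fixed sparse family, with high probability, $\mathcal X$ contains all nodes of a hierarchy on $P$ of width at most $M$.*

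We defer the proof to the Appendix.

**Lemma III.2** (Covering). *Suppose we are given a list $\mathcal L$ of subsets of $P$ with weights $w\ge0$, an integer $h$, and an efficient rule assigning to each $X\subseteq P$ a sublist $\mathcal K(X)$ of at most $q$ sets. There is an algorithm with running time $(n|\mathcal L|)^{O(h+1)}2^{O(q)}$ and the following guarantee.*

*Let $(O_t)_t$ be a sparse cover, unknown to the algorithm, and let $O_t\subseteq\hat O_t\in\mathcal L$. Suppose each $X\subseteq P$ with $|X|\ge2$ satisfies one of the following:*

*(a) $X\subseteq\hat O_t$ for some $t$ with $O_t\cap X\neq\emptyset$.*

*(b) Among the $t$ with $O_t\cap X\ne\emptyset$ and $\rho(O_t)>\rho(X)$, at most $h$ have $\hat O_t\notin\mathcal K(X)$.*

*Then, with high probability, the algorithm returns a cover from $\mathcal L$ of weight at most $\sum_t w(\hat O_t)$.*

*Proof.* Compute $\mathcal X$. Call $F\subseteq\mathcal L$ *admissible for $X$* if $|F\setminus\mathcal K(X)|\le h+M$. For $X\in\mathcal X$, admissible $F$, and $0\le j\le k$, let $f(X,F,j)$ be the least of the following values, or $\infty$ if none applies:

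- $0$, if $X\subseteq\bigcup F$.
- $w(O)$, if $j\ge1$ and $X\subseteq O\in\mathcal L$.
- $w(G)+f(X_1,F_1,j_1)+f(X_2,F_2,j_2)$. Here $X_1,X_2\in\mathcal X$ are nonempty and partition $X$, the family $G\subseteq\mathcal L$ has at most $M$ sets, $F_i\subseteq F\cup G$ is admissible for $X_i$, and $|G|+j_1+j_2\le j$.

The table can be filled in the stated time. A finite entry yields at most $j$ sets, of at most that weight, covering $X\setminus\bigcup F$. We return the sets for $f(P,\emptyset,k)$.

Fix a hierarchy in $\mathcal X$ of width at most $M$ for $(O_t)_t$. For a node $X$, let $I(X)=\{t:O_t\subseteq X\}$ and $F(X)=\{\hat O_t: O_t\text{ crosses }X\}$. We show by induction that some admissible $F\subseteq F(X)$ has

$$f(X,F,|I(X)|)\le\sum_{t\in I(X)}w(\hat O_t).$$

Suppose (a) holds, as it does at every leaf. If $O_t$ crosses $X$, use the first option with $F=\{\hat O_t\}$. If $O_t\subseteq X$, use the second option with $F=\emptyset$.

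Otherwise, $F(X)$ is admissible by (b) and the width bound. Let $X_1,X_2$ be the children of $X$, and let $G=\{\hat O_t:t\in I(X)\setminus(I(X_1)\cup I(X_2))\}$. Then $|G|\le M$ and $F(X_i)\subseteq F(X)\cup G$, so the third option gives the bound. Since $F(P)=\emptyset$, the lemma follows. ∎

## IV. A Certified Algorithm for MSR

We first define a family of priced sets that stand in for balls. We then find a cover that cannot be improved if new sets cost slightly more than their price. Finally, we convert that cover into a perturbation.

Fix a rational $0<\varepsilon\le1$, and put $\gamma=1+\varepsilon$ and $\eta=1/\lceil200/\varepsilon\rceil$. Let

$$b=1+\eta,\quad \delta=3\eta,\quad\lambda=1+7\delta,\quad\beta=\lambda b,\quad\kappa=\beta+\eta,\quad\Gamma=\kappa\lambda b^2 .$$

Then $b^2\le1+\delta$, $\kappa\le e^{23\eta}$, and $\Gamma\le e^{46\eta}<3/2$. Also,

$$\frac{\Gamma\kappa}{1-2\eta}\le e^{72\eta}\le\gamma. \tag{1}$$

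### A. Objects and Their Properties

For $c\in P$ and $\ell\in\mathbb Z$, divide $(b^{\ell-1},b^\ell]$ into $n$ equal half-open intervals. One of them, say $(s,\,s+\eta b^{\ell-1}/n]$, contains no distance from $c$. Put $B_\ell(c)=B(c,s)$, so that

$$B(c,b^{\ell-1})\subseteq B_\ell(c)\subseteq B(c,b^\ell).$$

Let $g$ be the least integer with $b^{-g}\le\eta$. An **object** is a triple $O=(c,z,\ell)$ with $c,z\in P$, integer *level* $\ell\ge0$, and $d(c,z)\le\beta b^\ell$. It has *center* $c$ and *price* $\Phi(O)=b^\ell$, and it stands for the set

$$B_\ell(c)\cup B_{\ell-g}(z).$$

Its *twin* is $(z,c,\ell)$, and its *enlargement* is $O^+=(c,z,\ell+2)$. Each singleton $\{c\}$ is also an object, with center $c$ and price 0, and is its own twin and enlargement. For a family $S$ of objects, $\bar S$ denotes $S$ together with all twins of its members.

The second ball and the twins are needed because perturbations are symmetric. A short distance from a center to a point can also be used by a competing cluster centered at that point.

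For the rest of this section, covers consist of objects. A cover is **reduced** if, for all $x$ and $R$, its objects inside $B(x,R)$ have total price at most $2R$.

**Lemma IV.1** (Properties of objects).

1) *An object $O$ with center $c$ lies in $B(c,\kappa\Phi(O))$. In particular, $\rho(O)\le4\Phi(O)$, and reduced covers are sparse.*
2) *Every point within distance $\eta^2\Phi(O)/2$ of $O$ lies in $O^+$.*
3) *Every point within distance $\eta^2\Phi(O)/(2n)$ of $O$ lies in $O$.*
4) *Every ball $B(x,R)$ lies in an object of price at most $b^2R$.*
5) *Let $\Phi\le w\le\frac32\Phi$. A cover of minimum weight is reduced, and any cover can be made reduced in polynomial time without increasing its weight.*
6) *If $S$ is reduced, $s>0$, and $\rho(X)\le4s$, then at most 80 objects of $\bar S$ with price in $(s,2s]$ meet $X$.*

*Proof.*

1) The second ball has radius at most $\eta\Phi(O)$, and its center is within $\beta\Phi(O)$ of $c$. Also, $\kappa\le2$.

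2) The ball $B_{j+2}(x)\supseteq B(x,b^{j+1})$ contains all points within $\eta b^j$ of $B_j(x)$. Both balls of $O$ have $b^j\ge\eta\Phi(O)/b$.

3) By construction, $B_j(x)$ contains all points within $\eta b^{j-1}/n$ of it. Apply the same bound on $b^j$.

4) If $R<2$, take $\{x\}$. Otherwise, take $(x,x,\ell)$ with the least $\ell$ such that $b^{\ell-1}\ge R$.

5) Suppose the objects inside $B(x,R)$ have total price above $2R$. Replace them by the object from property 4. Its weight is at most $\frac32b^2R\le2R$, so the total weight strictly drops. Only radii $R=d(x,y)$ need to be checked. Each replacement either lowers the number of objects or replaces one object by one of lower price, so there are polynomially many replacements.

6) Fix $x\in X$. An object and its twin intersect, and in this price range both have diameter at most $8s$. If either meets $X$, then both lie in $B(x,20s)$. Since $S$ is reduced, at most 40 of its objects have this property. ∎

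### B. An Improvement Step

The next lemma optimizes over all covers, and loses nothing on objects that we already have.

**Lemma IV.2** (Improvement). *Let $S$ be a reduced cover, and let $w$ be efficiently computable weights with $\Phi\le w\le\frac54\Phi$. Define $w^+(O)=w(O)$ for $O\in\bar S$, and $w^+(O)=w(O^+)$ otherwise. In time $n^{O(\log(1/\eta))}$, with high probability, we can find a reduced cover $S'$ such that $w(S')\le w^+(T)$ for every cover $T$.*

*Proof.* The objects stand for at most $n^4$ distinct sets, since each is a union of two balls. Let $\mathcal L$ list these sets, each with the weight of its lightest object. Only polynomially many levels need to be examined, because an object of price at least $b\rho(P)$ is all of $P$.

For $X$ with $D=\rho(X)>0$, let $\mathcal K(X)$ consist of the objects of $\bar S$ that meet $X$ and have price in $(D/4,\,2nD/\eta^2)$. For singletons, let $\mathcal K(X)=\emptyset$. By property 6, $|\mathcal K(X)|=O(\log(n/\eta))$.

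Let $T$ minimize $w^+$. Since $\Phi\le w^+\le\frac32\Phi$, the cover $T$ is reduced, and hence sparse. For $O\in T$, put $\hat O=O$ if $O\in\bar S$, and $\hat O=O^+$ otherwise.

Suppose $X$ fails condition (a) of Lemma III.2, and let $O\in T$ meet $X$ with $\rho(O)>D$. Then $\Phi(O)>D/4$, and there are two cases.

- If $O\in\bar S$, property 3 gives $\Phi(O)<2nD/\eta^2$, so $O\in\mathcal K(X)$.
- If $O\notin\bar S$, property 2 gives $\Phi(O)<2D/\eta^2$. By property 6 applied to $T$, there are $O(\log(1/\eta))$ such objects.

Thus (b) holds with $h=O(\log(1/\eta))$. Lemma III.2 gives a cover of weight at most $w^+(T)$, and we reduce it using property 5. ∎

### C. Descent Through the Scales

Applying Lemma IV.2 repeatedly gives no polynomial bound on the number of steps, since small improvements may keep enabling large ones. We therefore work from large scales to small ones, with a surcharge on new objects at scales already visited. Caragiannis et al. [15] use a similar schedule for congestion games.

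Let $Q=240n$ and $\ell^*=\lceil\log_b(2\rho(P))\rceil$. For a scale $\tau>0$, define the tolerance $\sigma_\tau=\delta\tau/30$ and the surcharge

$$\theta_\tau(O)=\begin{cases}0&\text{if }\Phi(O)\le2\tau/Q,\\ 4\delta\,\Phi(O)&\text{if }2\tau/Q<\Phi(O)\le\tau,\\ 16\delta\,\Phi(O)&\text{if }\Phi(O)>\tau.\end{cases}$$

Since $16\delta\le1/4$, the weights below satisfy the hypothesis of Lemma IV.2.

**Algorithm 1:** Descent for MSR

> $S\leftarrow$ any reduced cover; $\tau\leftarrow60\rho(P)/\delta$;
> **while** $\tau\ge\eta^{\ell^*}$ **do**
> &emsp;Let $w=\Phi$ on $\bar S$, and $w=\Phi+\theta_\tau$ elsewhere;
> &emsp;Compute $S'$ by Lemma IV.2;
> &emsp;**if** $w(S')\le\Phi(S)-\sigma_{\tau/Q}$ **then** $S\leftarrow S'$ **else** $\tau\leftarrow\tau/Q$;
> **end while**

**Lemma IV.3** (Descent). *With high probability, Algorithm 1 stops after a number of iterations polynomial in $1/\eta$ and the input length, and its final cover satisfies*

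$$\Phi(S)\le\Phi(T\cap\bar S)+\lambda\,\Phi(T\setminus\bar S)\qquad\text{for every cover }T. \tag{2}$$

*Proof.* We assume that all calls to Lemma IV.2 succeed. We show that there are then only polynomially many calls, so a union bound justifies the assumption. Define

$$\pi_\tau(O)=\begin{cases}\delta\,\Phi(O)&\text{if }\Phi(O)\le\tau,\\ 7\delta\,\Phi(O)-\delta\tau&\text{if }\Phi(O)>\tau.\end{cases}$$

We show by induction that, when the algorithm first reaches scale $\tau$,

$$\Phi(S)\le\Phi(T)+\pi_\tau(T\setminus\bar S)+\sigma_\tau\qquad\text{for every cover }T. \tag{3}$$

*Base case:* initially $\Phi(S)\le2\rho(P)=\sigma_\tau$.

*Induction step:* put $\tau'=\tau/Q$, and let $S_0,\dots,S_t$ be the first $t+1$ covers held at scale $\tau$. Each accepted step satisfies

$$\Phi(S_{i+1})+\theta_\tau(S_{i+1}\setminus\bar S_i)+\sigma_{\tau'}\le\Phi(S_i).$$

Let $E=\bar S_t\setminus\bar S_0$. For each object of $E$, either it or its twin lies in some $S_{i+1}\setminus\bar S_i$. Summing over the steps, and applying (3) to $S_0$ with $T=S_t$, gives

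$$\Phi(S_t)+\tfrac12\theta_\tau(E)+t\sigma_{\tau'}\le\Phi(S_0)\le\Phi(S_t)+\pi_\tau(E)+\sigma_\tau .$$

In each of the three price ranges, $\frac12\theta_\tau(O)-\pi_\tau(O)\ge\delta\Phi(O)-4\delta\tau/Q$. Since $|E|\le2n$, we obtain

$$\delta\,\Phi(E)+t\sigma_{\tau'}\le\sigma_\tau+8n\delta\tau/Q=2\sigma_\tau .$$

Hence at most $2Q$ steps are accepted at this scale, and $\pi_\tau(E)\le7\delta\Phi(E)\le14\sigma_\tau$.

Now let $S_t$ be the last cover at this scale, and let $T$ be any cover. We verify (3) at scale $\tau'$ in two cases.

Suppose first that $T\setminus\bar S_t$ contains an object of price above $\tau/2$. Since $T\setminus\bar S_0\subseteq(T\setminus\bar S_t)\cup E$,

$$\Phi(S_t)\le\Phi(S_0)\le\Phi(T)+\pi_\tau(T\setminus\bar S_t)+15\sigma_\tau .$$

We have $\pi_{\tau'}\ge\pi_\tau$ on all objects, and $\pi_{\tau'}-\pi_\tau\ge\delta\tau/2=15\sigma_\tau$ on objects of price above $\tau/2$. This gives (3) at $\tau'$.

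Suppose instead that every $O\in T\setminus\bar S_t$ has price at most $\tau/2$.

- If $\Phi(O)\le\tau'$, then $O^+$ has no surcharge, so $w^+(O)\le(1+\delta)\Phi(O)$.
- If $\Phi(O)>\tau'$, then still $\Phi(O^+)\le\tau$, so $w^+(O)\le(1+4\delta)(1+\delta)\Phi(O)\le(1+6\delta)\Phi(O)$.

In both cases $w^+(O)\le\Phi(O)+\pi_{\tau'}(O)$. The last step was rejected, so $\Phi(S_t)<w^+(T)+\sigma_{\tau'}$. This again gives (3) at $\tau'$.

*Termination:* there are polynomially many scales, and at the end $\tau<\eta^{\ell^*}<1$. If $T\setminus\bar S$ contains an object of positive price, then that price exceeds $\tau$. Its term $-\delta\tau$ absorbs $\sigma_\tau$, and (3) gives (2).

Otherwise, (3) says that $\Phi(S)-\Phi(T)\le\sigma_\tau<\eta^{\ell^*}$. All levels in $\bar S$ are at most $\ell^*$, because $S$ is reduced. Since $1/\eta$ is an integer, $\Phi(S)-\Phi(T)$ is an integer multiple of $\eta^{\ell^*}$. It is therefore at most 0, which is (2). ∎

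### D. The Perturbation

**Theorem IV.4** (Certified algorithm for MSR). *For every $0<\varepsilon\le1$, MSR in general metrics has a randomized $(1+\varepsilon)$-certified algorithm that runs in time $n^{O(\log(2/\varepsilon))}$ and succeeds with high probability.*

*Proof.* Run Algorithm 1 to obtain a cover $S$ satisfying (2). The running time follows from Lemmas IV.2 and IV.3.

We first check that objects of positive price in $S$ have distinct centers. Suppose two of them have center $c$ and prices $\Phi_1\ge\Phi_2>0$. If $\kappa\Phi_2\le\Phi_1/b$, then the second lies inside the first, and deleting it contradicts (2). Otherwise, $\Phi_2>\Phi_1/2$. Replace both by an object containing $B(c,\kappa\Phi_1)$, using property 4. Then (2) gives $\Phi_1+\Phi_2\le\Gamma\Phi_1<\frac32\Phi_1$, again a contradiction.

Ignore any zero-price object whose point is the center of another object of $S$. Write the remaining objects as $O_i$, with distinct centers $c_i$ and prices $\Phi_i$. Assign each $c_i$ to $O_i$, and each other point to any $O_i$ containing it. This gives a clustering with $c_i\in C_i\subseteq O_i$. Define

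$$d'(c_i,p)=d'(p,c_i)=\min\{\gamma\,d(c_i,p),\ \kappa\Phi_i\}\qquad\text{for }p\in C_i,$$

and let $d'=\gamma d$ on all other pairs. By property 1, $d'$ is a $\gamma$-perturbation. Under $d'$, our clustering costs at most $\kappa\Phi(S)$.

We claim that every set $A$ of $d'$-radius $R$ lies in an object $O$ such that

$$\kappa\lambda\,\Phi(O)\le R,\qquad\text{or}\qquad O\in\bar S\ \text{ and }\ \kappa\,\Phi(O)\le R. \tag{4}$$

Applying the claim to each cluster of any competing clustering gives a cover $T$. The competitor costs at least $\kappa\Phi(T\cap\bar S)+\kappa\lambda\Phi(T\setminus\bar S)$ under $d'$, which is at least $\kappa\Phi(S)$ by (2). So the claim implies the theorem.

The claim is trivial for singletons, so assume $|A|\ge2$, which gives $R\ge2$. Let $\ell$ be the largest integer with $\kappa\lambda b^\ell\le R$. Then $\ell\ge0$, and every object of level $\ell$ satisfies (4). Let $a$ be a $d'$-center of $A$, say $a\in C_i$. By the choice of $\ell$,

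$$B(a,R/\Gamma)\subseteq B_\ell(a),\qquad R/\kappa<\beta b^\ell .$$

Call $p\in A$ *discounted* if $d'(a,p)<\gamma d(a,p)$. In that case $p\in C_i$, one of $a,p$ is $c_i$, and $d(a,p)\le\kappa\Phi_i=d'(a,p)\le R$. Every other $p\in A$ has $d(a,p)\le R/\gamma\le R/\Gamma$.

If no point is discounted, or if $R\ge\Gamma\kappa\Phi_i$, then $A\subseteq B(a,R/\Gamma)$ and we take $O=(a,a,\ell)$.

Otherwise, $\kappa\Phi_i\le R<\Gamma\kappa\Phi_i$. Hence $O_i=(c_i,z_i,\ell_i)$ and its twin both satisfy (4). By (1), all undiscounted points are within $(1-2\eta)\Phi_i$ of $a$. Recall also that $1-\eta\le1/b$. There are three cases.

1) $a=c_i$. The discounted points lie in $C_i$, and the others lie in $B_{\ell_i}(c_i)$. So $A\subseteq O_i$.

2) $a\ne c_i$ and $a\in B_{\ell_i-g}(z_i)$. Only $c_i$ is discounted, and the other points of $A$ are within $(1-\eta)\Phi_i$ of $z_i$. So $A$ lies in the twin $(z_i,c_i,\ell_i)$.

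3) $a\ne c_i$ and $a\in B_{\ell_i}(c_i)$. Only $c_i$ is discounted, and $d(a,c_i)\le\Phi_i\le R/\kappa<\beta b^\ell$. So $(a,c_i,\ell)$ is an object, and it contains $A$. ∎

## V. A Certified Algorithm for MSD

### A. Sum-of-Radii in Networks

A *network* is a connected graph whose edges are viewed as line segments of positive rational length. Balls may be centered anywhere on these segments. With centers restricted to vertices, MSR is NP-hard even on planar graphs [9]. Lifting the restriction makes the problem tractable. The merging step in the proof parallels the one used for MSD in [12].

**Theorem V.1** (Exact algorithm for networks). *Given a network and a set $P$ of its vertices, a cover of $P$ by at most $k$ balls of minimum total radius can be found in polynomial time with high probability.*

*Proof.* Let $d$ be the network distance. We first discretize the centers, following Hakimi [16]. On an edge $uv$ of length $e$, the largest distance to a fixed subset of $P$ is piecewise linear in the position $x$, with slopes $\pm1$. It is minimized at an endpoint, or at a point where $d(p,u)+x=d(p',v)+e-x$ for some $p,p'\in P$. So polynomially many balls suffice. Let $\mathcal L$ list their intersections with $P$, weighted by radius.

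Fix an optimal cover from $\mathcal L$. Its members inside $B(x,R)$ have total radius at most $R$, so it is sparse.

Let $X\subseteq P$ have diameter $D>0$, and let $r_1\ge r_2\ge\dots\ge r_m$ be the radii of the optimal balls meeting $X$. Suppose $m\ge3$, and choose $y\in X$ in the first ball. All the other balls lie within distance $2r_2+D$ of $y$.

In a network, two balls with radii $s,s'$ and centers at distance $e$ lie in one ball of radius $\max\{s,s',(s+s'+e)/2\}$, centered on a shortest path between the centers. Hence all $m$ balls lie in one ball of radius at most $r_1+r_2+D$. By optimality, $r_3+\dots+r_m\le D$.

A member of diameter above $D$ has radius above $D/2$, so at most three such members meet $X$. Apply Lemma III.2 with $\hat O_t=O_t$, $h=3$, and $\mathcal K(X)=\emptyset$. ∎

### B. The Perturbation

**Theorem V.2** (Certified algorithm for MSD). *MSD in general metrics has a randomized polynomial-time algorithm that, with high probability, is both $8/3$-certified and a 2-approximation.*

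*Proof.* In this proof, $\gamma=8/3$. Start with the complete graph on $P$ with lengths $d$. For all $a,a'\in P$ and all positive distances $t\le s$ occurring in $P$, consider the set

$$H(a,a',t,s)=B(a,t)\cup\big(B(a',t)\cap B(a,s)\big).$$

Its diameter is at most $t+s$. Add a new *hub* vertex joined to each of its points by an edge of length $(t+s)/2$. This leaves distances within $P$ unchanged.

Apply Theorem V.1 to this network, and let $\varphi_i$ be twice the radius of the $i$-th ball. Assign each point to a ball containing it, giving clusters $C_i$ with $\rho(C_i)\le\varphi_i$. Each optimal MSD cluster lies in a ball whose radius is the cluster's diameter. Hence $\sum_i\varphi_i\le2\,\mathrm{cost}(\mathrm{OPT})$, which is the approximation guarantee.

Let $d'=\min\{\gamma d,\varphi_i\}$ inside $C_i$, and $d'=\gamma d$ between clusters. This is a $\gamma$-perturbation, and under it our clustering costs at most $\sum_i\varphi_i$.

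Consider a competing clustering. For each of its clusters $A$, let $D(A)$ be its $d'$-diameter, and let $N(A)=\{i:A\cap C_i\ne\emptyset\}$. Points of $A$ in different clusters $C_i$ are within distance $D(A)/\gamma$ of each other.

Call $A$ *plain* if $A\subseteq B(a,D(A)/\gamma)$ for some $a\in A$. If $A$ is not plain, then each $a\in A\cap C_i$ has a partner $p\in A$ with $\gamma d(a,p)>D(A)\ge d'(a,p)$. This forces $d'(a,p)=\varphi_i$. Hence

$$\varphi_i\le D(A)\qquad\text{for all non-plain }A\text{ and all }i\in N(A). \tag{5}$$

We now cover $P$ by at most $k$ network balls, maintaining an index set $I$ and a sum $W$, initially $\emptyset$ and $0$.

1) Cover each plain $A$ by a ball of radius $D(A)/\gamma$, and add $D(A)$ to $W$.

2) While some $i$ belongs to $N(A)$ for at least two unprocessed clusters $A$, process all unprocessed $A$ with $i\in N(A)$ together. Let $D$ be their largest $d'$-diameter. They are all covered by the $i$-th ball with its radius increased by $D/\gamma$. Add $i$ to $I$ and $D$ to $W$. By (5), their $d'$-diameters sum to at least $\varphi_i+D$.

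3) The remaining sets $N(A)$ are pairwise disjoint and avoid $I$. If $N(A)=\{i\}$, cover $A$ by the $i$-th ball and add $i$ to $I$. By (5), $D(A)\ge\varphi_i$.

4) For each other remaining $A$, choose $i\in N(A)$ with the least $\varphi_i$, and pick $a\in A\cap C_i$ and $a'\in A\setminus C_i$. Let $t\le D(A)/\gamma$ be the largest distance between $A\cap C_i$ and $A\setminus C_i$, and let $s=\max\{t,\rho(A\cap C_i)\}$. Then $A\subseteq H(a,a',t,s)$. Cover $A$ from the corresponding hub, and add $D(A)$ to $W$. Since $\rho(A\cap C_i)\le\min\{2t,\varphi_i\}$ and $|N(A)|\ge2$,
$$t+s\le 2t+\frac{\varphi_i}{2}\le \frac{2D(A)}{\gamma}+\frac14\sum_{j\in N(A)}\varphi_j .$$

Let $U=\sum_{i\in I}\varphi_i$ and $V=\sum_{i\notin I}\varphi_i$. The competitor costs at least $U+W$ under $d'$. Twice the total radius of the new cover is at most $U+2W/\gamma+V/4$. Our cover is optimal, so

$$U+V\le U+\tfrac34W+\tfrac14V .$$

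Thus $W\ge V$, and the competitor costs at least $U+V=\sum_i\varphi_i$. ∎

By [10], MSD has no polynomial-time $\gamma$-certified algorithm with $\gamma<2$ unless $\mathrm{NP}=\mathrm{RP}$. The range between $2$ and $8/3$ remains open. We also do not know whether the perturbation in Theorem IV.4 can be made a metric. The Appendix does show that MSR instances that are stable only under metric perturbations can be solved exactly.

## Appendix

### A. Proof of Theorem III.1

We use three ideas from [12]: choosing pivots by density, charging cuts to the sets that a pivot reaches, and protecting the neighborhoods of earlier cuts. Exponentially distributed radii go back to Bartal [17]. We add a division into rings, which keeps the recursion depth logarithmic for every aspect ratio.

The family $\mathcal X$ consists of all sets that arise in independent runs of $\mathrm{Build}(P)$, defined below. Only the set cut off by a random radius matters, so each draw has at most $n$ outcomes and can be simulated with exponentially small error.

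**Build$(X)$.** Stop if $N=|X|=1$. Otherwise, let $B(x,s_0)$ be a ball of least radius, centered in $X$, that contains more than $N/2$ points of $X$. Put $s_j=2^js_0$, and let $J\ge 0$ be least with $X\subseteq B(x,s_J)$. Define

$$A_0=\{p\in X:d(x,p)<s_1\},\qquad A_j=\{p\in X:s_{j-1}<d(x,p)<s_{j+1}\}\quad(j\ge1).$$

Each point lies in at most two of these sets. For nonempty $A_j$, put $q_j=\lceil12N/|A_j|\rceil$.

A *$j$-disk*, for $0\le j\le J$, is a set $X\cap B(x,t)$ with $t$ uniform in $[s_j,2s_j)$. Draw $\min\{q_j,q_{j+1}\}$ of them. If $A_j$ or $A_{j+1}$ is empty, all $t$ give the same disk, and we draw only one. In particular, the $J$-disk is $X$. The $(-1)$-disk is $\emptyset$.

A *$j$-ring* is a drawn $j$-disk minus a drawn $(j-1)$-disk. It lies in $A_j$. For each nonempty $j$-ring $Y$, call $\mathrm{Carve}(Y,s_j/16,2)$ independently $q_j$ times.

**Carve$(Y,L,K)$.** Stop if $Y=\emptyset$. Otherwise, run $K^c$ independent trials, where $c=10^4$. Each trial starts from $Y$ and makes $K$ *steps*, or fewer if no points remain. A step does the following:

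- Pick a remaining point $y$ with the most remaining points in $B(y,L)$.
- Draw $u$ as the minimum of $L$ and an exponential variable of rate $\mu=4\ln(2K)/L$.
- Remove the remaining points of $B(y,L+u)$ as a *piece*.

The trial then calls Build $K$ times on each piece, and calls $\mathrm{Carve}(Y',L,K^2)$ on the remainder $Y'$.

A piece of a $j$-ring has diameter at most $4L=s_j/4\le\rho(X)/2$. It also has at most $N/2$ points. For $j=0$ this follows from the minimality of $s_0$, and for $j\ge1$ the piece avoids $B(x,s_0)$.

**Lemma A.1.** *$\mathrm{Build}(P)$ runs in polynomial time.*

*Proof.* Nonempty calls to Carve have $K\le n^2$, so each call to Build does polynomial work outside its child calls to Build. The depth of these calls is at most $\log_2n$. It therefore suffices to bound the number of calls $\mathrm{Build}(\{p\})$ for a fixed point $p$.

Consider a call containing $p$. For given $j$ and $K\in\{2,4,16,\dots\}$, at most $q_j^3K^{2c+1}$ of its child calls contain $p$ and arise from a $j$-ring with parameter $K$. Give each of these the weight $1/(2q_j^3K^{2c+2})$. At most two values of $j$ occur and $\sum_K1/K<1$, so the weights of the children sum to at most 1. Consequently, the products of weights along all chains from the root to a call $\mathrm{Build}(\{p\})$ sum to at most 1.

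Fix such a chain $X_0=P,X_1,\dots$, extended by repeating $\{p\}$, and let $N_i=|X_i|$. Consider the passage from a nonsingleton $X_i$ to $X_{i+1}$. We have $q_j\le13N_i/N_{i+1}$, and $X_{i+3}$ has diameter at most $L$.

If $K>2$, the preceding trial removed $\sqrt K$ pieces. By the pivot rule, each had at least $N_{i+3}$ points. So $K\le(N_i/N_{i+3})^2$. This also holds for $K=2$, since $N_i/N_{i+3}\ge2$.

The weight of this passage is thus at least $(N_{i+3}/N_i)^{c'}$ for an absolute constant $c'$. The product telescopes to at least $n^{-3c'}$, so there are at most $n^{3c'}$ chains. ∎

Now fix a sparse family $\mathcal O$, and let $m=2^{22}$. Choose a constant integer $H$ so large that $\alpha=3\cdot2^{-H}$ and $M_0=3m(H+1)$ satisfy $\alpha M_0\le1/256$. Put $M=M_0+3m$.

For each member $O$ that crosses a set $X$ and has $\rho(O)\le\rho(X)$, mark one point of $O\cap X$. Let $Z(X)$ be the set of marked points. Call $X'\subseteq X$ *good in $X$* if $\rho(X')\le\rho(X)/2$ and the following hold:

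(i) At most $3m$ members $O\subseteq X$ with $\rho(O)\le\rho(X')$ cross $X'$.

(ii) For each $z\in Z(X)$, the set $X\cap B(z,\alpha\rho(X'))$ does not cross $X'$.

Call $X$ *reachable* if there is a chain $P=X_0,\dots,X_\ell=X$ in which each set is good in the previous one.

**Lemma A.2.** *If $X$ is reachable, then at most $M_0$ members with $\rho(O)\le\rho(X)$ cross $X$.*

*Proof.* Each such $O$ has a unique index $i<\ell$ such that $O\subseteq X_i$ and $O$ crosses $X_{i+1}$. By (i), each index occurs at most $3m$ times.

Suppose $O$ and $O'$ have indices $i<i'\le\ell-H-1$. Then $O$ contains a point $z\in Z(X_{i'})$. Both sets meet $X$, so

$$O'\subseteq B(z,3\rho(X))\subseteq B(z,\alpha\rho(X_{i'+1})).$$

But $O'$ lies in $X_{i'}$ and crosses $X_{i'+1}$, contradicting (ii). So at most $H+1$ indices occur. ∎

**Lemma A.3.** *If $X$ is reachable, then with probability at least $1/2$, $\mathrm{Build}(X)$ produces all nodes of a hierarchy on $X$ of width at most $M$.*

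*Proof.* We use induction on $|X|$, the case $|X|=1$ being trivial. For a fixed center, the radii at which a set $O$ crosses the ball form an interval of length at most $\rho(O)$.

*Disks.* Call a $j$-disk *good* if it is crossed by at most $m$ members $O\subseteq X$ with $\rho(O)\le8s_j$, and by no set $X\cap B(z,\alpha s_j)$ with $z\in Z(X)$.

The members that could count lie in $B(x,10s_j)$, so at most 80 cross the disk in expectation. The second condition fails with probability at most $2\alpha M_0$. By Markov's inequality, a drawn disk is good with probability at least $1/2$. In particular, if only one $j$-disk is possible, it is good.

*Steps.* Fix a $j$-ring $Y_0$ between good disks, so $L=s_j/16$. Its *guards* are the sets $Y_0\cap B(z,\alpha s_j)$ for $z\in Z(X)$. Their total diameter is at most $32\alpha M_0L\le L/8$. The members of $\mathcal O$ inside $Y_0$ have total diameter at most $16s_j=256L$. Call these guards and members *items*. An item is *live* while none of its points has been removed.

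At a step with pivot $y$, let $a(u)$ be the total diameter of the live items meeting $B(y,L+u)$. Call $u$ *free* if no live item crosses this ball. Call $u$ *acceptable* if it is free, or if $a(u)\ge L/4$ and the ball is crossed by no live guard and at most 2048 live members.

Each item contributes to $a(u)$ in at most one step, so these values sum to at most $257L$ over the whole carving of $Y_0$. A sequence of acceptable steps therefore splits no guard, and splits at most $1028\cdot2048\le m$ members inside $Y_0$.

We claim that, conditioned on any past,

$$\mathbb E\big[\mathbf 1_{u\text{ acceptable}}\;e^{4\mu a(u)}\big]\ge1-\frac1{2K}. \tag{6}$$

Let $\psi(u)$ be the measure of the free values in $[0,u]$. Then $u\le\psi(u)+a(u)$. If $\psi(L)\ge L/4$, the free values alone contribute at least

$$\int_{\text{free}}\mu e^{-\mu\psi(u)}\,du=1-e^{-\mu\psi(L)}\ge1-\frac1{2K}.$$

Otherwise, $a(u)\ge L/4$ for all $u\ge L/2$. Guards exclude values of measure at most $L/8$, and the values crossed by more than 2048 live members have measure at most $L/8$. So the acceptable values in $[L/2,L)$ have measure at least $L/4$. They contribute at least $(L/4)\,\mu e^{-\mu L}e^{\mu L}=\ln(2K)>1$. This proves (6).

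Apply (6) successively to the steps of a trial, and use $\sum a(u)\le257L$. All steps of the trial are acceptable with probability at least

$$\Big(1-\frac1{2K}\Big)^Ke^{-4\mu\cdot257L}\ge\tfrac12(2K)^{-4112}.$$

*Pieces.* Suppose all steps so far are acceptable. A member $O\subseteq X$ that meets $Y_0$ without lying inside it crosses one of the two disks. At most $2m$ such members have $\rho(O)\le\rho(Y_0)\le4s_j$. Together with the at most $m$ split members inside $Y_0$, this gives (i) for each piece. By Lemma A.2, it also gives the width bound $M$ at each split of a remainder into a piece and the next remainder.

For (ii), suppose $X\cap B(z,\alpha\rho(X'))$ meets a piece $X'$. Since $\rho(X')\le s_j/4$ and both disks are good, this set lies in $Y_0$, and hence in a guard. No guard is split, so the set lies in $X'$. Thus each piece is good in $X$, and is reachable.

*Carving.* We show by an inner induction on $|Y|$ that a call $\mathrm{Carve}(Y,L,K)$ reached by acceptable steps produces a hierarchy on $Y$ of width at most $M$, with probability at least $1/2$.

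Condition on a trial having only acceptable steps. By the outer induction, every piece has a successful call to Build with probability at least $1-K2^{-K}\ge1/2$. Independently, the remainder is empty or its call succeeds with probability at least $1/2$. So a trial succeeds with probability at least $\frac18(2K)^{-4112}\ge K^{-c}$. Some trial therefore succeeds with probability at least $1-1/e>1/2$.

*Assembly.* For each $j$, take the first good $j$-disk. The probability that some $j$ has no good disk, or that all calls to Carve fail on one of the resulting rings, is at most

$$3\sum_j2^{-q_j}\le3\sum_j\frac{|A_j|}{12N}\le\frac12 .$$

If neither happens, split each $j$-disk into the $(j-1)$-disk and the $j$-ring, skipping splits with an empty part. Attach the hierarchies of the rings. A member that counts toward the width at a $j$-disk has diameter at most $4s_j$, and crosses $X$ or one of the two disks. There are at most $M_0+2m$ such members. ∎

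The set $P$ is reachable, so Lemmas A.1 and A.3, with independent repetition, prove Theorem III.1.

### B. Stability Under Metric Perturbations

The argument of [8] relies on non-metric perturbations, as its authors note. Lemma III.2 removes this requirement. The separation property in the proof is a metric version of [7, Lemma A.1(1)].

**Theorem A.4.** *Let $0<\varepsilon\le1$. Suppose one partition into exactly $k$ clusters is the unique MSR optimum under every metric $(1+\varepsilon)$-perturbation. Then it can be found in time $n^{O(\log(2/\varepsilon))}$ with high probability.*

*Proof.* Let $C$ be an optimal cluster with center $c$ and radius $r>0$. Suppose a point $p$ of another cluster $C'$ has $d(c,p)\le(1+\varepsilon)r$. Shorten the pair $cp$ to $\min\{d(c,p),r\}$ and take shortest paths. Up to scaling, the result is a metric $(1+\varepsilon)$-perturbation. Every changed distance is still at least $r$, so $C$ still has radius $r$.

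If $p$ is not a center of $C'$ in the new metric, move it to $C$. Otherwise, merge $C'$ into $C$ and split off a point of $C\setminus\{c\}$. Neither change increases the perturbed cost, which contradicts uniqueness. Hence $C=B(c,r)=B(c,(1+\varepsilon)r)$.

Any cover by balls yields a clustering of no greater cost: keep the largest ball at each center, and assign each center to its own ball. The optimal clusters are therefore sparse.

Let $X$ have diameter $D>0$. An optimal cluster that meets $X$ and has diameter at least $2D/\varepsilon$ contains $X$. For $s\ge D$, the optimal clusters that meet $X$ and have diameter in $(s,2s]$ lie in a ball of radius $3s$, so there are at most 24 of them. Lemma III.2 applies to the list of all balls, weighted by radius, with $h=O(\log(2/\varepsilon))$ and $\mathcal K(X)=\emptyset$. It returns a cover of optimal cost, which yields the optimal partition by uniqueness. ∎

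## References

[1] Y. Bilu and N. Linial, "Are stable instances easy?" *Combinatorics, Probability and Computing*, vol. 21, no. 5, pp. 643–660, 2012.

[2] K. Makarychev and Y. Makarychev, "Certified algorithms: Worst-case analysis and beyond," in *ITCS*, 2020.

[3] P. Awasthi, A. Blum, and O. Sheffet, "Center-based clustering under perturbation stability," *Information Processing Letters*, vol. 112, pp. 49–54, 2012.

[4] M.-F. Balcan and Y. Liang, "Clustering under perturbation resilience," *SIAM Journal on Computing*, vol. 45, no. 1, pp. 102–155, 2016.

[5] H. Angelidakis, K. Makarychev, and Y. Makarychev, "Algorithms for stable and perturbation-resilient problems," in *STOC*, 2017.

[6] M.-F. Balcan, N. Haghtalab, and C. White, "k-center clustering under perturbation resilience," *ACM Transactions on Algorithms*, vol. 16, no. 2, 2020.

[7] X. Gao and L. Reyzin, "Non-center-based clustering under Bilu-Linial stability."

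[8] S. Ravichandran and L. Reyzin, "Exact sum-of-radii clustering under any constant stability," arXiv:2611.03547.

[9] M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, and K. Varadarajan, "On metric clustering to minimize the sum of radii," *Algorithmica*, vol. 57, pp. 484–498, 2010.

[10] S. R. Doddi, M. V. Marathe, S. S. Ravi, D. S. Taylor, and P. Widmayer, "Approximation algorithms for clustering to minimize the sum of diameters," in *SWAT*, 2000.

[11] F. Grandoni, A. Gupta, and J. Yadav, "A PTAS for the minimum sum of radii problem," arXiv:2612.20647.

[12] H. Feng, X. Jin, C. Fan, Z. Li, J. Huang, and Q. Feng, "Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time," arXiv:2612.42237.

[13] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan, "Bilu-Linial stability, certified algorithms and the independent set problem," arXiv:1810.08414.

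[14] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Bilu-Linial stable instances of max cut and minimum multiway cut," in *SODA*, 2014.

[15] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik, "Efficient computation of approximate pure Nash equilibria in congestion games," in *FOCS*, 2011.

[16] S. L. Hakimi, "Optimum locations of switching centers and the absolute centers and medians of a graph," *Operations Research*, vol. 12, no. 3, pp. 450–459, 1964.

[17] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *FOCS*, 1996.
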